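# Estimating the Conductance Between All Pairs of Node Sets From One Random Walk

Claude

*Autonomous unpublished manuscript*

***Abstract*—The effective conductance between two sets of nodes can be estimated by counting how often a random walk passes from one set to the other. We ask how long the walk must be if the sets may be chosen after the walk has been seen. On every finite, connected, undirected weighted graph with cover time $t_{cov}$, we show that $O(t_{cov}/\epsilon^2)$ steps give, with constant probability, relative error $\epsilon$ for all pairs of disjoint sets at once. Equivalently, one walk, restricted to any set of nodes, is a cut sparsifier of the Schur complement onto that set. For this estimator, the error rate is asymptotically tight on every connected unweighted graph with at least three nodes. On unweighted graphs with $n$ nodes, $O(t_{cov}\log^2 n/\epsilon^4)$ steps give spectral approximations of all Schur complements. In contrast with cuts, this can fail after a number of steps of order $t_{cov}\log\log n$.**

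## I. Introduction

Bora, Borkar, Garg and Sundaresan [1] estimate effective conductances from one long random walk. Their algorithm, **VisitBeforeReturn**, records how many of the returns to a node $i$ pass through a node $j$. The same walk serves every pair $(i,j)$.

The same count makes sense when $i$ and $j$ are replaced by disjoint sets $A$ and $B$. It then estimates the conductance between two regions of the graph. The regions of interest, such as communities or metastable sets, are often identified from the walk itself. A guarantee for each fixed pair $(A,B)$ says nothing about such a choice. How long must the walk be before *no* choice of sets gives a wrong answer?

There are about $3^n$ pairs of sets, and a union bound asks for a walk about $n$ times as long as the hitting time. The counting arguments used for cut sparsification do not apply directly, because exponentially many pairs can have small conductance. For example, every pair $(\{i\},B)$ has conductance at most the degree of $i$.

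Our main result is that the answer is the cover time. At any fixed accuracy, estimating all of these conductances takes only a constant factor longer than visiting every node. We then consider the spectral version of the question, for which the cover time is not always enough.

### A. Basic definitions and notations

Let $(V,E)$ be a connected undirected graph with $n\ge2$ nodes, no loops or parallel edges, and edge weights $c_{ij}>0$. It is *unweighted* if all weights equal 1. Put $d_i=\sum_jc_{ij}$ and $m=\frac12\sum_id_i$. The walk $X_0,X_1,\dots$ starts at an arbitrary node and moves from $i$ to $j$ with probability $c_{ij}/d_i$. Let $t_{hit}$ be the largest expected time to reach one node from another. Let $t_{cov}$ be the expected time to visit all nodes from the worst start.

The energy of $f:V\to\mathbb R$ is
$$\mathcal E(f)=\sum_{\{i,j\}\in E}c_{ij}(f(i)-f(j))^2 .$$
We write $\mathcal E(f,f')$ for the associated bilinear form and $\|f\|=\mathcal E(f)^{1/2}$.

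A *pair* $p=(A,B)$ consists of two disjoint nonempty sets of nodes. We write $(A,B)\subseteq(A',B')$ if $A\subseteq A'$ and $B\subseteq B'$. The voltage $h_p$ minimizes the energy among functions equal to 0 on $A$ and 1 on $B$. The effective conductance is $G(p)=\mathcal E(h_p)$, and it increases with $p$. Let $R_{ij}=1/G(\{i\},\{j\})$ and $R=\max_{i\ne j}R_{ij}$. Every pair has $G(p)\ge1/R$.

The walk *watched on* $S\subseteq V$ is the sequence $Y_0,Y_1,\dots$ left after deleting from $X_0,\dots,X_T$ all entries outside $S$. The *switch count* $K_T(A,B)$ is the number of steps of the walk watched on $A\cup B$ that have one end in each set. It increases with $T$ and with the pair.

For $f:S\to\mathbb R$, let $\mathcal E_S(f)$ be the least energy of an extension of $f$ to $V$. This is the energy form of a graph on $S$ with weights $c^S_{ij}\ge0$, called the *Schur complement*. Its empirical counterpart is
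$$Q_{T,S}(f)=\sum_k\big(f(Y_k)-f(Y_{k-1})\big)^2 .$$

The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### B. Related work

The guarantee in [1] is for edges of unweighted graphs. It requires $\epsilon<\min(d_i,d_j)^2/(4m)$, and the authors ask whether this restriction can be removed. Counting switches between two nodes is also described by Doyle and Steiner [2]. Later random walk algorithms estimate the resistance of one pair of nodes [3], [4], or of all pairs of nodes in an expander [5].

A spectral sparsifier [6] preserves every $G(A,B)$, but a linear system must then be solved for each pair. Our results concern the counts along the path. These depend on the order of the steps and not only on how often each edge is used.

The closest algorithmic result we know is that of Durfee, Gao, Goranci and Peng [7, Th. 3.1]. For a *fixed* set $S$, they approximate $\mathcal E_S$ using $O(\epsilon^{-2}\log n)$ walks per edge, each stopped on $S$. Their dynamic data structure lets $S$ grow, provided that its growth does not depend on the sampled walks. We use a single walk and obtain a guarantee for all $S$ simultaneously.

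The closest probabilistic result is the blanket time theorem of Ding, Lee and Peres [8]. It says that after $O(t_{cov})$ steps all nodes have been visited in nearly their stationary proportions. This corresponds to the $n$ pairs $(\{i\},V\setminus\{i\})$. Theorem 1 extends it to all pairs. We use their Gaussian description of $t_{cov}$ and their argument for controlling local times.

For Brownian motion on the line, Chacon, Le Jan, Perkins and Taylor [9] proved that quadratic variation along level crossings converges uniformly over the choice of levels. Theorem 2 is a quantitative statement of this kind for graphs. The iterated logarithm in Theorem 3 comes from the square variation of a one-dimensional walk, studied by Taylor, by Qian, and by Lewko and Lewko (see [10]).

## II. The conductance estimation algorithm and its performance

In the long run, the walk switches between $A$ and $B$ at rate $G(A,B)/m$ per step. This gives the following form of the algorithm of [1].

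**Algorithm: SwitchCount**

---

1) Input $T$, $m$ and a starting node.
2) Run the walk for $T$ steps. At each node, store the list of times at which it was visited.
3) On a query $(A,B)$:
   a) Merge the lists of the nodes in $A\cup B$.
   b) Count the switches $K_T(A,B)$.
   c) Output $\widehat G(A,B)=mK_T(A,B)/T$.

---

**Theorem 1 (Performance of SwitchCount):** Let $0<\epsilon,\delta<1/2$. On any connected weighted graph and from any starting node, if
$$T\ge\frac{C}{\epsilon^2}\Big(t_{cov}+t_{hit}\log\frac1\delta\Big),$$
then with probability at least $1-\delta$,
$$|\widehat G(A,B)-G(A,B)|\le\epsilon\,G(A,B)\quad\text{for all pairs }(A,B).\qquad\square$$

See Appendix A for a proof. We note three consequences.

1) The queries may depend on earlier answers, or on the whole trajectory. There is no limit on their number.

2) Taking $S=A\cup B$ shows that $(m/T)Q_{T,S}(f)=(1\pm\epsilon)\mathcal E_S(f)$ for every $S$ and every $f:S\to\{0,1\}$. Thus the steps of the walk watched on $S$, each with weight $m/T$, form a cut sparsifier of the Schur complement.

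3) The estimate of **VisitBeforeReturn** also has relative error $O(\epsilon)$ for all pairs, and it does not require knowledge of $m$. For sets, this estimate is $\sum_{i\in A}d_i$ times the number of switches from $B$ to $A$, divided by the number of visits to $A$. The number of such switches is within 1 of $K_T(A,B)/2$. The number of visits to $i$ is within 1 of $K_T(\{i\},V\setminus\{i\})/2$, and this pair has conductance $d_i$. The additive errors are negligible because $TG(p)/m\ge T/t_{hit}\ge C/\epsilon^2$. No restriction tying $\epsilon$ to the degrees is needed.

A somewhat longer walk handles all real functions $f$.

**Theorem 2 (All Schur complements):** Let $0<\epsilon,\delta<1/2$ and $\ell=1+\log t_{hit}$. On any connected weighted graph and from any starting node, if
$$T\ge\frac{C\ell^2}{\epsilon^4}\Big(t_{cov}+t_{hit}\log\frac1\delta\Big),$$
then with probability at least $1-\delta$,
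$$\Big|\frac mTQ_{T,S}(f)-\mathcal E_S(f)\Big|\le\epsilon\,\mathcal E_S(f)\quad\text{for all }S\subseteq V\text{ and }f:S\to\mathbb R.\qquad\square$$

See Appendix B for a proof. On unweighted graphs $t_{hit}\le n^3$, so $\ell=O(\log n)$.

We turn to the limits of the method. Let $\mathrm{err}_T=\max_p|\widehat G(p)/G(p)-1|$.

**Theorem 3 (Limitations):**

(a) On every connected unweighted graph with $n\ge3$, we have $\mathrm{err}_T\ge1$ until all nodes have been visited, and
$$\liminf_{T\to\infty}\sqrt T\;\mathbb E\,\mathrm{err}_T\ge c\sqrt{t_{cov}}.$$

(b) There are unweighted graphs with $n\to\infty$ and $t_{cov}=O(n\log n)$ on which the following holds with probability tending to 1. For some $S$ and $f$, depending on the walk,
$$\frac mTQ_{T,S}(f)>2\,\mathcal E_S(f)\quad\text{whenever }n\log n\le T\le c\,n\log n\log\log n.\qquad\square$$

See Appendix C for a proof. Part (a) shows that the rate $\sqrt{t_{cov}/T}$ in Theorem 1 is the true rate of this estimator. It is not a lower bound for other estimators. Part (b) shows that the factor $\ell^2$ in Theorem 2 cannot be replaced by a constant.

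## III. Examples

*Example 1: Regular expanders.* If the degree is $d$ and the spectral gap of the walk is bounded below, then $R=O(1/d)$. Hence $t_{hit}=O(n)$ and $t_{cov}=O(n\log n)$. A walk of $O(\epsilon^{-2}n\log n)$ steps succeeds with probability $1-1/n$, however large $d$ is. Each node stores $O(\epsilon^{-2}\log n)$ visit times. Every query is then answered in time $\widetilde O((|A|+|B|)/\epsilon^2)$, where $\widetilde O$ hides logarithmic factors, using only data held by the nodes of $A\cup B$.

*Example 2: The cycle.* Here $t_{cov}$ and $t_{hit}$ are both of order $n^2$. Theorem 1 handles all pairs of sets in $O(n^2/\epsilon^2)$ steps. This is the order needed to observe $\epsilon^{-2}$ switches between two opposite nodes.

*Example 3: A thick cycle.* Take $k$ layers of $k$ nodes each, indexed by $\mathbb Z_k$, and join all nodes in consecutive layers. Then $n=k^2$ and $m=k^3$. A unit flow between two nodes that spreads evenly over the intermediate layers has energy $O(1/k)$. Hence $t_{hit}=O(n)$ and $t_{cov}=O(n\log n)$. These are the graphs of Theorem 3(b). After $Cn\log n$ steps the walk approximates every cut of every Schur complement, but for large $n$ it fails spectrally on some of them.

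## IV. Conclusion

One walk of $O(t_{cov}/\epsilon^2)$ steps estimates the conductance between every two disjoint sets of nodes, even when the sets are chosen from the walk. For simultaneous spectral approximation at fixed accuracy on unweighted graphs, the worst-case overhead beyond the cover time lies between the orders $\log\log n$ and $\log^2n$. We have not closed this gap, and we do not know whether $\epsilon^{-4}$ in Theorem 2 can be replaced by $\epsilon^{-2}$. Our proofs use reversibility and a fixed graph.

## Appendix A: Proof of performance of SwitchCount

We approximate each pair by a sequence of pairs from increasingly fine nets, using the distance between voltages. Poisson tail bounds control the successive approximations down to voltage error of order $\epsilon$. A separate argument, Lemma 7, then handles all remaining pairs together.

Fix the starting node $o$. The Gaussian free field $\eta$ pinned at $o$ has density proportional to $e^{-\mathcal E(\eta)/2}$ on functions vanishing at $o$. Thus $\mathbb E(\eta_i-\eta_j)^2=R_{ij}$ and $\operatorname{Var}\mathcal E(\eta,f)=\mathcal E(f)$. Put $M=\mathbb E\max_i\eta_i$, which does not depend on $o$.

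Run the walk in continuous time, jumping from $i$ to $j$ at rate $c_{ij}$. Let $\tau(t)$ be the moment at which it has spent time $t$ at $o$. Let $L_i$ be the time spent at $i$ by then. We use the following published results.

* **(F1)** $mR\le t_{hit}\le2mR$, $\;t_{hit}\le t_{cov}\le t_{hit}(1+\log n)$, and $c\,mM^2\le t_{cov}\le C\,mM^2$. See [8, Sec. 1 and Th. 1.9].
* **(F2)** *Ray–Knight theorem* [11], [8, Th. 1.14]. If $\eta$ is independent of the walk, then $(L_i+\frac12\eta_i^2)_{i\in V}$ has the same law as $(\frac12(\eta_i+\sqrt{2t})^2)_{i\in V}$.
* **(F3)** *Gaussian concentration and comparison* [12], [8, Lem. 2.2]. The maximum of a finite centered Gaussian family with variances at most $\sigma^2$ exceeds its mean by $r\ge0$ with probability at most $e^{-r^2/(2\sigma^2)}$. Decreasing the variances of all increments cannot increase the expected maximum.
* **(F4)** *Majorizing measures* [13]. For a finite centered Gaussian family $(Z_p)$, there are partitions $\mathcal A_k$, $k\ge0$, of the index set into at most $2^{2^k}$ cells such that $\sum_k2^{k/2}\operatorname{diam}\mathcal A_k(p)\le C\,\mathbb E\max Z$ for every $p$. Here $\mathcal A_k(p)$ is the cell containing $p$, and the distance is $(\mathbb E(Z_p-Z_q)^2)^{1/2}$.
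* **(F5)** *Dual Sudakov inequality* [12, Sec. 3.3]. Let $\xi$ be a standard Gaussian vector in a Euclidean space and let $|\cdot|_*$ be any norm. A Euclidean ball of radius $a$ can be covered by at most $\exp(Ca^2(\mathbb E|\xi|_*)^2/r^2)$ balls of radius $r$ in that norm.

Fix $u\ge1$ and $t>0$, and set
$$\Lambda=M+\sqrt{2Ru},\qquad\alpha=\Lambda/\sqrt t .$$
Assume that $\alpha\le1/8$. Let $N(p)$ be the switch count up to time $\tau(t)$, and put
$$D(p)=N(p)-2tG(p).$$

By (F3), $\max_i|\eta_i|\le\Lambda$ with probability at least $1-2e^{-u}$. Applying this on both sides of (F2) shows that, with probability at least $1-4e^{-u}$, every node has $|L_i-t|\le\sqrt{2t}\,\Lambda+\Lambda^2/2$. Hence the event
$$\mathcal B=\Big\{\max_i|L_i-t|\le2\alpha t\Big\}$$
has probability at least $1-4e^{-u}$. We say that a statement holds *with exception $\beta$* if the probability that $\mathcal B$ occurs and the statement fails is at most $\beta$.

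An *excursion from $B$* begins with a jump from a node of $B$ and ends at the next arrival in $B$, possibly after that single jump. Index each excursion leaving $i\in B$ by the time spent at $i$ before it begins. By the strong Markov property and recurrence, these excursions form independent Poisson processes, one for each $i\in B$.

Let $\Pi^B_s$ be the family of all excursions from $B$ with index at most $s$. It is a Poisson process with intensity $s\nu_B$, where
$$\nu_B(\text{hit }A)=\sum_{i\in B}\sum_jc_{ij}\big(1-h_{(A,B)}(j)\big)=G(A,B).\tag{1}$$
On $\mathcal B$, the family of excursions begun before $\tau(t)$ contains $\Pi^B_{(1-2\alpha)t}$ and is contained in $\Pi^B_{(1+2\alpha)t}$.

We first compare two nested pairs. Write
$$\rho(v,y)=\alpha tv+\sqrt{tvy}+y .$$

**Lemma 4:** Fix pairs $p\subseteq p'$ and $y\ge1$. Each of the following holds with exception $4e^{-y}$:
$$|D(p)|\le C\rho(G(p),y),\qquad|D(p')-D(p)|\le C\rho(G(p')-G(p),y).\qquad\square$$

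*Proof:* A Poisson variable with mean $\mu$ is within $\sqrt{2\mu y}+y$ of $\mu$, except with probability $e^{-y}$ on each side. Consider a fixed set of excursions of $\nu_B$-measure $v$. By the two inclusions above, the number of its members begun before $\tau(t)$ is within $C\rho(v,y)$ of $tv$, with exception $2e^{-y}$.

A completed excursion from $B$ contributes two switches if it hits $A$, and none otherwise. So $N(A,B)$ is within 2 of twice the number of begun excursions that hit $A$. With (1), this proves the first bound.

For the second, pass from $(A,B)$ to $(A',B)$ using the excursions from $B$ that hit $A'$ and miss $A$. Their measure is $G(A',B)-G(A,B)$. Then pass from $(A',B)$ to $(A',B')$ in the same way, using excursions from $A'$. ∎

Two pairs that are not nested will be compared through their union $p\vee p'=(A\cup A',B\cup B')$.

**Lemma 5:** Suppose that $G(p),G(p')\le g$ and $\|h_p-h_{p'}\|_\infty\le\theta\le1/2$. Then $p\vee p'$ is a pair, and
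$$G(p\vee p')-G(p)\le50\|h_p-h_{p'}\|^2+16\theta^2g.\qquad\square$$

*Proof:* Write $h=h_p$, $h'=h_{p'}$ and $w=|h-h'|$. A node in $A\cap B'$ or $A'\cap B$ would have $w=1$, so the union is a pair. The function
$$f=\frac{\min(h,h')}{1-w}$$
equals 0 on $A\cup A'$ and 1 on $B\cup B'$. Since $f-h$ vanishes on $A\cup B$ and $h$ is harmonic elsewhere,
$$G(p\vee p')\le\mathcal E(f)=G(p)+\|f-h\|^2 .$$
Now
$$f-h=-(h-h')_++\min(h,h')\,\frac w{1-w}.$$
On $[0,\theta]$, the map $x\mapsto x/(1-x)$ is 4-Lipschitz and at most $2\theta$. Also $\|w\|\le\|h-h'\|$ and $\mathcal E(\min(h,h'))\le2g$. The product inequality $\|ab\|\le\|a\|_\infty\|b\|+\|b\|_\infty\|a\|$ therefore gives
$$\|f-h\|\le5\|h-h'\|+2\theta\sqrt{2g}.$$
Squaring completes the proof. ∎

Next we build the nets. Let $\mathcal P_g$ be the set of pairs with conductance at most $g$, where $g\ge1/R$.

**Lemma 6:** There are a universal $C_1\ge1$ and maps $\pi_k:\mathcal P_g\to\mathcal P_g$, $k\ge0$, such that $\pi_k$ takes at most $2^{2^{k+1}}$ values and every $p\in\mathcal P_g$ satisfies
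$$\sum_k2^{k/2}\|h_p-h_{\pi_kp}\|\le CgM,\qquad\|h_p-h_{\pi_kp}\|_\infty\le C_1gM^22^{-k}.\qquad\square$$

*Proof:* The Gaussian family $Z_p=\mathcal E(\eta,h_p)$ has distance $\|h_p-h_q\|$. The Laplacian of $h_p$ consists of a positive mass $G(p)$ on $B$ and a negative mass of the same size on $A$. Hence $Z_p\le g\operatorname{osc}\eta$, where $\operatorname{osc}f=\max f-\min f$. Since $\mathbb E\operatorname{osc}\eta=2M$, (F4) gives partitions of $\mathcal P_g$ with
$$\sum_k2^{k/2}\operatorname{diam}\mathcal A_k(p)\le CgM .$$
In particular, each cell of $\mathcal A_k$ has diameter at most $CgM2^{-k/2}$.

Functions modulo constants form a Euclidean space under $\|\cdot\|$, and $\eta$ is its standard Gaussian vector. Apply (F5) with the norm $\operatorname{osc}$. It splits each cell into at most $2^{2^k}$ pieces of $\operatorname{osc}$-diameter at most $C_1gM^22^{-k}$. Let $\pi_k$ send each piece to one of its members.

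Finally, for $p=(A,B)$ the function $h_p-h_q$ is nonpositive on $A$ and nonnegative on $B$. So $\|h_p-h_q\|_\infty\le\operatorname{osc}(h_p-h_q)$. ∎

The last lemma says that shrinking a fixed pair cannot remove many switches without removing much conductance. Its proof takes a union bound over families of excursions instead of sets of nodes.

**Lemma 7:** Fix a pair $\bar p=(\bar A,\bar B)$ with conductance $\bar G$, and fix $v\ge0$ and $y\ge1$. With exception $4e^{-y}$, all pairs $p\subseteq\bar p$ with $G(p)\ge\bar G-v$ satisfy
$$0\le N(\bar p)-N(p)\le C(tv+\alpha t\bar G+y).\qquad\square$$

*Proof:* Call a nonempty set $A\subseteq\bar A$ *large* if $G(A,\bar B)\ge\bar G-v$. Call a family of excursions from $\bar B$ *deficient* if some large set is missed by all its members. Put $s=2et$, so that $\sqrt{2s}\ge5M$. We first show that
$$\mathbb P\big(\Pi^{\bar B}_s\text{ is deficient}\big)\le2\exp\big(-s(\bar G-v)+5\bar GM\sqrt{2s}\big).\tag{2}$$
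This is trivial if $v\ge\bar G$, so assume that $v<\bar G$.

Merge $\bar B$ into one node $b$, and let $\phi$ be the free field of the merged graph pinned at $b$. Merging decreases resistances, so $\mathbb E\max\phi\le M$ by (F3). It follows that $\mathbb E\max|\phi|\le2M$ and $\mathbb P(\max|\phi|\le4M)\ge1/2$.

Apart from their endpoints, the members of $\Pi^{\bar B}_s$ are distributed as the excursions of the merged walk during its first $s$ units of time at $b$. If they are deficient, the local times of that walk vanish on some large set. If also $\max|\phi|\le4M$ for an independent $\phi$, then the first field in (F2) is at most $8M^2$ on that set. Therefore (F2) gives
$$\tfrac12\,\mathbb P\big(\Pi^{\bar B}_s\text{ is deficient}\big)\le\mathbb P\big(-\phi\ge\sqrt{2s}-4M\text{ throughout some large }A\big).$$

For each large $A$, put $Z_A=\mathcal E(\phi,h_{(A,\bar B)})/G(A,\bar B)$, with $\phi=0$ on $\bar B$. This is a weighted average of $-\phi$ over $A$, so $\mathbb E\max_AZ_A\le M$. Its variance is $1/G(A,\bar B)\le1/(\bar G-v)$. By (F3), the last probability is at most
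$$\mathbb P\big(\max_AZ_A\ge\sqrt{2s}-4M\big)\le\exp\big(-\tfrac12(\bar G-v)(\sqrt{2s}-5M)^2\big).$$
This proves (2).

Now let $\Pi$ consist of the members of $\Pi^{\bar B}_{2t}$ that hit $\bar A$. Its size is Poisson with mean $2t\bar G$. Let $P_r$ be the probability that $r$ independent excursions, drawn from $\nu_{\bar B}$ conditioned to hit $\bar A$, form a deficient family. Then
$$\mathbb E\sum_{\substack{J\subseteq\Pi\\J\text{ deficient}}}e^{|J|}=\sum_{r\ge0}\frac{(2et\bar G)^r}{r!}P_r=e^{s\bar G}\,\mathbb P\big(\Pi^{\bar B}_s\text{ is deficient}\big)\le2e^{sv+5\bar GM\sqrt{2s}} .$$
By Markov's inequality, with probability at least $1-2e^{-y}$ every deficient subfamily of $\Pi$ has size at most
$$sv+5\bar GM\sqrt{2s}+y\le C(tv+\alpha t\bar G+y).\tag{3}$$
The same holds with $\bar A$ and $\bar B$ exchanged.

Let $p=(A,B)$ be as in the statement. Then $A$ is large, since $G(A,\bar B)\ge G(p)$. The walk watched on $\bar A\cup\bar B$ up to $\tau(t)$ consists of maximal runs, alternately in $\bar A$ and in $\bar B$. Passing to $p$ deletes the runs that contain no node of $A\cup B$. Each deletion removes at most two switches.

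Apart from the first and last runs, the deleted runs in $\bar A$ come from distinct excursions from $\bar B$ that hit $\bar A$ and miss $A$. On $\mathcal B$ these form a deficient subfamily of $\Pi$, so (3) bounds their number. The runs in $\bar B$ are treated symmetrically. ∎

We now combine the four lemmas.

**Lemma 8:** With probability at least $1-Ce^{-u}$, all pairs satisfy $|D(p)|\le C\alpha tG(p)$. $\square$

*Proof:* Fix $g\ge1/R$, so that $g\Lambda^2\ge2$. Put $\theta_k=C_1g\Lambda^22^{-k}$ and $y_k=2^{k+4}$. Let $k_0$ and $k_1$ be the least integers with $\theta_{k_0}\le1/8$ and $\theta_{k_1}\le\alpha$. Then
$$g\Lambda^2\le2^{k_0}\le Cg\Lambda^2,\qquad2^{k_0}\le2^{k_1}\le C\alpha tg.\tag{4}$$
We bound $D(p)$ for all $p\in\mathcal P_g$ in three steps. At level $k$ we apply Lemma 4 or Lemma 7, with $y=y_k$, at most $C2^{2^{k+3}}$ times. The total exception is therefore at most
$$\sum_{k\ge k_0}C2^{2^{k+3}}e^{-y_k}\le Ce^{-g\Lambda^2}.$$

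*The coarsest net.* Apply the first bound of Lemma 4 to each value of $\pi_{k_0}$. By (4),
$$|D(\pi_{k_0}p)|\le C\rho(g,y_{k_0})\le C\alpha tg .$$

*The intermediate nets.* For $k_0\le k<k_1$, put $q=\pi_kp$ and $q'=\pi_{k+1}p$. There are at most $2^{2^{k+3}}$ possibilities for $(q,q')$, and $\|h_q-h_{q'}\|_\infty\le2\theta_k\le1/4$. By Lemma 5, $G(q\vee q')$ exceeds each of $G(q)$ and $G(q')$ by at most
$$v_k=50\|h_q-h_{q'}\|^2+64\theta_k^2g .$$
Applying Lemma 4 to $q\subseteq q\vee q'$ and to $q'\subseteq q\vee q'$ gives $|D(q)-D(q')|\le C\rho(v_k,y_k)$. By Lemma 6 and (4), with sums over $k_0\le k<k_1$,
$$\sum_k2^{k/2}\sqrt{v_k}\le CgM+Cg^{3/2}\Lambda^22^{-k_0/2}\le Cg\Lambda .$$
It follows that $\sum_kv_k\le2^{-k_0}(Cg\Lambda)^2\le Cg$. Hence
$$|D(\pi_{k_1}p)-D(\pi_{k_0}p)|\le C\big(\alpha tg+g\Lambda\sqrt t+2^{k_1}\big)\le C\alpha tg .$$

*The remainder.* For each value $q$ of $\pi_{k_1}$, define the pair
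$$\bar q=\big(\{h_q\le\alpha\},\{h_q\ge1-\alpha\}\big).$$
Suppose that $p'\in\mathcal P_g$ and $\|h_{p'}-h_q\|_\infty\le\alpha$. Then $p'\subseteq\bar q$. Moreover, the function $(h_{p'}-2\alpha)/(1-4\alpha)$, truncated to $[0,1]$, equals 0 and 1 on the two sets of $\bar q$. Thus
$$G(\bar q)\le\frac{G(p')}{(1-4\alpha)^2}\le G(p')+24\alpha g\le4g .$$
Apply Lemma 7 to each $\bar q$ with $v=24\alpha g$ and $y=y_{k_1}$. It gives $|D(p')-D(\bar q)|\le C\alpha tg$ for all such $p'$. When $q=\pi_{k_1}p$, both $p'=p$ and $p'=q$ qualify. So $|D(p)-D(\pi_{k_1}p)|\le C\alpha tg$.

The three steps give $|D(p)|\le C\alpha tg$ on $\mathcal P_g$. Take $g=2^j/R$ for $j=0,1,\dots$. Every pair satisfies $G(p)\le g\le2G(p)$ for one of these values. Since $g\Lambda^2\ge2^ju$, the exceptions sum to at most $Ce^{-u}$. Adding the probability that $\mathcal B$ fails completes the proof. ∎

*Proof of Theorem 1:* Apply Lemma 8 at the two times $t_\pm=(1\pm\epsilon/3)T/(2m)$, with $u=\log(C/\delta)$. By (F1),
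$$m\Lambda^2\le C\big(t_{cov}+t_{hit}\log(1/\delta)\big).$$
A large enough constant in the hypothesis on $T$ therefore makes $\alpha$ as small a multiple of $\epsilon$ as we wish. So with probability at least $1-\delta$, for both $t=t_-$ and $t=t_+$, every $N(p)$ is within a factor $1\pm\epsilon/9$ of $2tG(p)$.

The number of jumps by time $\tau(t)$ is $\frac12\sum_iN(\{i\},V\setminus\{i\})$, which is then within the same factor of $2mt$. It is thus at most $T$ for $t=t_-$ and at least $T$ for $t=t_+$. By monotonicity of the switch count,
$$\Big(1-\frac\epsilon9\Big)\Big(1-\frac\epsilon3\Big)G(p)\le\frac mTK_T(p)\le\Big(1+\frac\epsilon9\Big)\Big(1+\frac\epsilon3\Big)G(p)$$
for all pairs. ∎

## Appendix B: Proof of the spectral guarantee

We express $Q_{T,S}(f)$, up to a small relative error, as an integral of switch counts.

*Proof of Theorem 2:* Put $\theta=\epsilon/8$ and $\kappa=\epsilon^2/(128\ell)$. We work on the event that the conclusion of Theorem 1 holds with accuracy $\kappa$. Fix $S$ and a nonconstant $f:S\to\mathbb R$. For $s>0$ and $\min f\le a\le\max f-s$, define the following subsets of $S$:
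$$S_1=\{f\le a\},\qquad S_2=\{a+\theta s<f<a+s-\theta s\},\qquad S_3=\{f\ge a+s\}.$$
Let $K_r$ and $G_r$ be the switch count and the conductance between $S_r$ and the union of the other two sets. Both are taken to be zero if $S_r$ is empty. Integrating over the stated range of $(a,s)$, set
$$I_T=\iint(K_1+K_3-K_2)\,da\,ds,\qquad I=\iint(G_1+G_3-G_2)\,da\,ds .$$

We have $K_1+K_3-K_2=2J$, where $J$ counts the steps between $S_1$ and $S_3$ of the walk watched on $S_1\cup S_2\cup S_3$. Let $U(a,b)$ count the steps of the walk watched on $S$ that have one end in $\{f\le a\}$ and the other in $\{f\ge b\}$. A passage between $S_1$ and $S_3$ that avoids $S_2$ must jump over the interval defining $S_2$. Hence
$$U(a,a+s)\le J\le U(a+\theta s,a+s-\theta s).$$
A step that changes $f$ by $\Delta$ contributes $\Delta^2/2$ to the integral of the left side. It contributes at most $\Delta^2/(2(1-2\theta))$ to the integral of the right side. So, for every trajectory,
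$$Q_{T,S}(f)\le I_T\le\frac{Q_{T,S}(f)}{1-2\theta}.\tag{5}$$

There is a deterministic counterpart. As $T\to\infty$, Theorem 1 gives $mK_r/T\to G_r$ in probability. It also gives $mQ_{T,S}(f)/T\to\mathcal E_S(f)$, because the edge weights of a graph are linear combinations of its cut values. Taking limits in (5) and in $J\ge0$ yields
$$\mathcal E_S(f)\le I\le\frac{\mathcal E_S(f)}{1-2\theta},\qquad G_2\le G_1+G_3.\tag{6}$$
On our event, it follows that
$$\Big|\frac mTI_T-I\Big|\le2\kappa\iint(G_1+G_3)\,da\,ds.\tag{7}$$

To bound $G_1$, use the test function $(f-a)/(\theta s)$ truncated to $[0,1]$. Put $\Delta_{ij}=|f(i)-f(j)|$. The interval between $f(i)$ and $f(j)$ meets $[a,a+\theta s]$ in length at most $\min(\Delta_{ij},\theta s)$. The integral of that length over $a\in\mathbb R$ is $\Delta_{ij}\theta s$. Therefore
$$\int G_1\,da\le\frac1\theta\sum_{\{i,j\}}c^S_{ij}\Delta_{ij}\min(1,\Delta_{ij}/s).$$
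Integrate over $0<s\le\operatorname{osc}f$. Then apply Jensen's inequality with weights $c^S_{ij}\Delta_{ij}^2/\mathcal E_S(f)$, omitting terms with $\Delta_{ij}=0$:
$$\iint G_1\,da\,ds\le\frac1\theta\sum_{\{i,j\}}c^S_{ij}\Delta_{ij}^2\Big(1+\log\frac{\operatorname{osc}f}{\Delta_{ij}}\Big)\le\frac{\mathcal E_S(f)}\theta\Big(1+\frac12\log\frac{(\operatorname{osc}f)^2\sum_{\{i,j\}}c^S_{ij}}{\mathcal E_S(f)}\Big).$$

We have $(\operatorname{osc}f)^2\le R\,\mathcal E_S(f)$. Also $\sum_{\{i,j\}}c^S_{ij}\le m$, since $\sum_jc^S_{ij}=G(\{i\},S\setminus\{i\})\le d_i$. As $mR\le t_{hit}$, the last display is at most $\ell\,\mathcal E_S(f)/\theta$. The same bound holds for $G_3$.

Thus (7) is at most $\epsilon\,\mathcal E_S(f)/4$. Together with (5) and (6), this gives
$$\Big(1-\frac\epsilon4\Big)^2\mathcal E_S(f)\le\frac mTQ_{T,S}(f)\le\Big(\frac1{1-\epsilon/4}+\frac\epsilon4\Big)\mathcal E_S(f),$$
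which implies the theorem. ∎

## Appendix C: Proof of the limitations

*Proof of Theorem 3(a):* If node $i$ is unvisited, then $\widehat G(\{i\},V\setminus\{i\})=0$, so $\mathrm{err}_T\ge1$. In general, let $N_i$ be the number of visits to $i$. For a fixed graph, the same pairs give
$$\mathrm{err}_T\ge\max_i\Big|\frac{2mN_i}{Td_i}-1\Big|-O(1/T).$$
By the central limit theorem for finite irreducible chains, the vector with entries $\sqrt T(2mN_i/(Td_i)-1)$ converges in law to a centered Gaussian vector $\xi$.

Let $P$ be the transition matrix. The asymptotic variance of a centered function $f$ is $2\langle f,(I-P)^{-1}f\rangle-\langle f,f\rangle$, with inner products under the stationary law. Taking $f=2m(\mathbb 1_i/d_i-\mathbb 1_j/d_j)$ gives
$$\mathbb E(\xi_i-\xi_j)^2=2m\Big(2R_{ij}-\frac1{d_i}-\frac1{d_j}\Big).$$

We claim that $1/d_i+1/d_j\le\frac32R_{ij}$. If both degrees are at least 2, this follows from the bound $R_{ij}\ge1/(d_i+1)+1/(d_j+1)$ for simple graphs [14]. If exactly one degree is 1, use $R_{ij}\ge1$. If both are 1, then $R_{ij}\ge2$ because $n\ge3$.

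Hence $\mathbb E(\xi_i-\xi_j)^2\ge mR_{ij}$. By (F3) and (F1), $\mathbb E\max_i\xi_i\ge\sqrt m\,M\ge c\sqrt{t_{cov}}$. Fatou's lemma completes the proof. ∎

For part (b), we find many time intervals over which the walk travels unusually far. We then choose $S$ so that the watched walk crosses almost all of each interval in one step.

*Proof of Theorem 3(b):* Use the graph of Example 3 and let $k\to\infty$. The layer of $X_s$ is $W_s$ modulo $k$, where $W$ is a simple random walk on $\mathbb Z$. The positions within the layers are uniform, independent, and independent of $W$. By symmetry we may assume this at time 0 too. Put
$$T_0=\lfloor k^2(\log k)/24\rfloor,\qquad\lambda=\tfrac14\log\log k,\qquad w=\lceil k^{1/4}\rceil .$$

*Selecting intervals.* Call a time $s$ *good* if $|W_{s+r}-W_s|^2\ge\lambda r$ for some power of two $r\in[k^{1/2},k/4]$. Given $W$ up to time $s+r/2$, this inequality holds if the next $r/2$ steps move a further $\sqrt{\lambda r}$ away from $W_s$. By the Berry–Esseen theorem, this has conditional probability at least $e^{-2\lambda}=(\log k)^{-1/2}$ for large $k$.

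There are at least $c\log k$ values of $r$, so each time is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $T_0/4$ times in $[0,T_0]$ are not good.

Start at $s=0$ and repeat the following while $s\le T_0-k$. If $s$ is good, select a corresponding interval $(s,s+r]$ and move to $s+r$. Otherwise move to $s+1$. The selected intervals are disjoint and depend only on $W$. With probability $1-o(1)$, their total length is at least $T_0/2$.

*Selecting nodes.* By Theorem 1 applied to the cycle $\mathbb Z_k$, with probability $1-o(1)$ every layer is visited at most $k(\log k)/12$ times up to time $T_0$. Condition on a $W$ with this property and with selected length at least $T_0/2$.

Call $s$ *solitary* if $X_s$ is visited at no other time in $[0,T_0]$. Consider a window of $w$ consecutive times. With probability at least $1-w^2/k$, the nodes visited in it are distinct. Given these distinct nodes, each is avoided at all other times up to $T_0$ with probability at least
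$$(1-1/k)^{k(\log k)/12}\ge k^{-1/8}.$$
These avoidance events are independent for nodes in different layers. For nodes in the same layer they are nonpositively correlated, since $1-2/k\le(1-1/k)^2$. By Chebyshev's inequality, the window has no solitary time with probability at most $w^2/k+k^{1/8}/w=o(1)$.

Keep a selected interval if its first $w$ times and its last $w$ times each include a solitary time, and choose one from each window. By Markov's inequality, the kept intervals have total length at least $T_0/4$ with probability $1-o(1)$. Let $S$ consist of the nodes visited at the chosen times.

*The test function.* The two chosen times of a kept interval of length $r$ are consecutive visits to $S$. Between them $W$ moves by at least $\sqrt{\lambda r}-2w\ge\frac12\sqrt{\lambda r}$ and by at most $k/4$.

Define $F=\frac k{2\pi}e^{2\pi\sqrt{-1}\,x/k}$ on layer $x$. It changes by at most 1 across an edge. Over a displacement $\Delta$ with $|\Delta|\le k/2$, it changes by at least $2|\Delta|/\pi$. Hence
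$$Q_{T_0,S}(\operatorname{Re}F)+Q_{T_0,S}(\operatorname{Im}F)\ge\frac{\lambda T_0}{4\pi^2}.$$
One of these two functions, restricted to $S$ and called $f$, has $Q_{T,S}(f)\ge\lambda T_0/(8\pi^2)$ for all $T\ge T_0$. It also has $\mathcal E_S(f)\le m$. Therefore $(m/T)Q_{T,S}(f)>2\mathcal E_S(f)$ whenever $T_0\le T<\lambda T_0/(16\pi^2)$. This includes the range in the statement. ∎
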